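# Ultimate limits for non-destructive quantum change-point detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum source is monitored because its output is going to be used, yet the known optimal change-point detectors consume that output. We find the optimal detection delay when the monitor must pass on each copy within $l$ steps and may spoil only a fraction $\epsilon$ of the copies. For immediate delivery, the delay for a change from $\rho$ to $\sigma$ is asymptotically $\log\gamma/D(\sigma\|\rho)+1.376\ldots/\sqrt{\epsilon\chi^2}$, where $\gamma$ is the mean false alarm time and $\chi^2=\mathrm{tr}[\sigma^2\rho^{-1}]-1$. For every $l$ we determine the cost of the constraint up to a factor polynomial in $l$. It is governed by the Petz Rényi divergences of order $1<\alpha\le2$, which thereby acquire an operational meaning. The lower bounds hold for arbitrary quantum memory, and one qubit besides the buffer attains the optimal exponent. Monitors that measure block by block, however weakly, are limited by the sandwiched divergences instead. We also obtain the exact Heisenberg limit for detecting a change in a unitary channel.

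---

A sensor, a production line or a communication link has to be watched while it is in service, so that faults are reported quickly and false alarms are rare. Classical sequential analysis tells us how well this can be done. If the mean time to a false alarm is $\gamma$, Page's CUSUM rule [1] reacts after about $\log\gamma/D$ samples, where $D$ is a relative entropy, and no rule is faster [2,3]. This theory takes for granted that looking at the data does not alter them.

Change points in sequences of quantum states were first studied offline [4,5]. Fanizza, Hirche and Calsamiglia [6] solved the online problem to leading order, showing that the same formula holds with the quantum relative entropy. A universal version appears in [7]. These detectors measure every copy. If the copies carry quantum messages, or are halves of entangled pairs, the detector destroys the resource that it is meant to protect.

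One remedy is to sacrifice a fraction $\epsilon$ of the copies, in the spirit of quantum network monitoring [8] and of classical data-efficient detection [9]. This costs a delay of order $1/\epsilon$. Gentle measurements [10] on separate copies have a comparable cost [11]. Interaction-free measurement and its relatives [12–14] suggest that a probe which accumulates amplitude coherently should do quadratically better. They do not say what the optimal delay is, how it depends on the states, or what is gained by holding the copies for a while.

Here we answer these three questions. The answer also fills a gap in the theory of quantum Rényi divergences. The Petz divergence [15] obeys data processing for orders up to $2$. Its orders below $1$ are the cutoff rates of state discrimination [16], but above $1$ that role belongs to the sandwiched divergence [17], which also has applications below $1$ [18]. To our knowledge, no task was known whose exponent is given by the Petz divergence of two states for orders in $(1,2]$. Non-destructive monitoring is such a task.

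We first define the problem and state the results. Achievability and optimality are then proved in turn, followed by an application to channels. Auxiliary proofs are in the Supplemental Material (SM).

## Setting and results

A source emits independent $d$-dimensional systems $A_1,A_2,\dots$, in the state $\rho$ up to time $\nu$ and in the state $\sigma\ne\rho$ afterwards. As in [6] we assume $\mathrm{supp}\,\sigma\subseteq\mathrm{supp}\,\rho$, and we restrict to the latter so that $\rho>0$. We write $P_\nu$ and $\mathbb E_\nu$ for probabilities and means, with $\nu=\infty$ meaning no change. Logarithms are natural, and constants may depend on $\rho$ and $\sigma$.

Each $A_n$ is purified by a reference $R_n$ that the monitor cannot access. For a matrix $Y$ let $|Y\rangle=(Y\otimes1)\sum_i|ii\rangle$, so that $\langle Y'|X\otimes1|Y\rangle=\mathrm{tr}[XYY'^\dagger]$. We take the purifications $\psi=|\rho^{1/2}\rangle$ and $\phi=|\sigma^{1/2}\rangle$. Nothing depends on this choice.

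A *monitor with buffer length $l\geq1$* has an arbitrary quantum memory. At step $n$ it applies any instrument to the memory and $A_n$, and then either raises the alarm and halts ($T=n$) or continues. If it continues and $n\ge l$, it must release a $d$-dimensional system $B_{n-l+1}$. Thus $l=1$ means immediate delivery.

Copy $k$ is *intact* if $B_k$ is released and $B_kR_k$ passes the projective test onto $\psi$. This test only serves to define the entanglement fidelity, and the monitor never sees its result. Let $N$ be the number of copies $k\le T$ that are not intact. We require

$$
\gamma\le\bar T_{\rm FA}:=\mathbb E_\infty[T]<\infty,\qquad \mathbb E_\infty[N]\le\epsilon\,\bar T_{\rm FA}. \tag{1}
$$

If the monitor is restarted after each false alarm, the second condition bounds the long-run fraction of lost copies by $\epsilon$. Copies still in the buffer at the alarm count as lost, so $N\ge\min(T,l)$ and $\bar T_{\rm FA}\ge1/\epsilon$.

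The optimal delay $\tau_l(\gamma,\epsilon)$ is the infimum, subject to (1), of

$$
\bar\tau=\sup_{\nu\ge0}\mathbb E_\nu[T-\nu\mid T>\nu].
$$

The delay $\bar\tau^\star$ of [6], which also conditions on the announced outcomes, has the same infimum. Indeed, a monitor can keep its outcomes in memory and announce only the alarm.

We use $D=\mathrm{tr}[\sigma(\log\sigma-\log\rho)]$ and

$$
D_\alpha=\frac{\log\mathrm{tr}[\sigma^\alpha\rho^{1-\alpha}]}{\alpha-1},\qquad 
\chi^2=e^{D_2}-1,\qquad \kappa=\|\rho^{-1/2}\sigma^{1/2}\|,
$$

with $D_1=D$. Note that $\sigma\le\kappa^2\rho$. Let $a_1=-2.338\ldots$ be the first zero of the Airy function, and let $C_{\rm Ai}=2(|a_1|/3)^{3/2}=1.376\ldots$. This is the constant in the arrival-time uncertainty relation of Kiukas, Ruschhaupt, Schmidt and Werner [19], whose variational problem we will use.

**Theorem 1 (Immediate delivery).** *As $\epsilon\to0$, uniformly in $\gamma\ge1$,*

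$$
\tau_1(\gamma,\epsilon)=(1+o(1))\left[\frac{\log\gamma}{D}+\frac{C_{\rm Ai}}{\sqrt{\epsilon\chi^2}}\right].
$$

In particular, the delay found in [6] remains attainable with a vanishing loss exactly when $\epsilon\log^2\gamma\to\infty$.

**Theorem 2 (Any buffer).** *Define*

$$
\Gamma_l(\epsilon)=\max_{1\le\alpha\le2}\left(\epsilon\,e^{lD_\alpha}\right)^{-\frac{\alpha-1}{\alpha}}.
$$

*There is a constant $c=c(\rho,\sigma)$ such that, for all $l\ge1$, $0<\epsilon\le\frac12$ and $\gamma\ge1$,*

$$
(l+1)^{-c}\,\Gamma_l(\epsilon)\le\tau_l(\gamma,\epsilon)\le(l+1)^{c}\,\Gamma_l(\epsilon)+c\log\gamma .
$$

For $\epsilon=e^{-\lambda l}$ with $\lambda>0$, and $\log\gamma\le e^{o(l)}$, this gives the exact exponent

$$
E(\lambda):=\lim_{l\to\infty}\frac1l\log\tau_l(\gamma,e^{-\lambda l})=\max_{1\le\alpha\le2}\frac{\alpha-1}{\alpha}\,(\lambda-D_\alpha). \tag{2}
$$

It vanishes if and only if $\lambda\le D$. The cost of monitoring therefore drops from a power of $1/\epsilon$ to a power of $\log(1/\epsilon)$ at buffer length $\log(1/\epsilon)/D$.

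Equation (2) is a Legendre transform, and it can be inverted (SM B):

$$
D_\alpha=\sup_{\lambda>0}\Big[\lambda-\frac{\alpha}{\alpha-1}E(\lambda)\Big],\qquad1<\alpha\le2. \tag{3}
$$

So each Petz divergence in this range is a cutoff rate in the sense of Csiszár [20].

Equation (3) also explains why the range stops at $2$. A monitor for the images of $\rho$ and $\sigma$ under a channel yields one for $\rho$ and $\sigma$: apply the Stinespring isometry, hold the environment, and undo the isometry at release. The right side of (3) must therefore obey data processing, which $D_\alpha$ does not do for $\alpha>2$.

To isolate the role of coherence, call a monitor *incoherent* if it works as follows. It cuts the stream into blocks of $l$ copies and applies an arbitrary instrument to each complete block, chosen according to the earlier outcomes. It then raises the alarm or releases the output, and it keeps no other quantum system. Let

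$$
\tilde D_\alpha=\frac1{\alpha-1}\log\mathrm{tr}\Big[\big(\rho^{\frac{1-\alpha}{2\alpha}}\sigma\rho^{\frac{1-\alpha}{2\alpha}}\big)^\alpha\Big]
$$

be the sandwiched divergence.

**Theorem 3 (Incoherent monitors).** *Every incoherent monitor satisfying (1) has*

$$
\bar\tau\ge\frac1{1300}\,\sup_{\alpha>1}\left(\epsilon\,e^{l\tilde D_\alpha}\right)^{-\frac{\alpha-1}\alpha}.
$$

The proof is in SM D. For $l=1$ the bound is of order $1/\epsilon$. If $\rho$ and $\sigma$ do not commute, then $\tilde D_\alpha<D_\alpha$ for all $\alpha>1$, by the equality condition in the Araki–Lieb–Thirring inequality [21]. Incoherent monitors then have an exponent strictly larger than (2) for every $\lambda>D$.

## Achievability

Our monitors couple each copy, or block, to a pointer that is kept coherent, as in [12,13]. The coupling operator is not Hermitian in general, and the two orderings $X^\dagger X$ and $XX^\dagger$ play different roles. The first sets the damage before the change. The second sets the decay of the excited pointer after the change. Balancing them produces the Petz divergences.

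**Lemma 4.** *Let $\rho,\sigma$ be states of any finite-dimensional system. Let $X$ satisfy $\|X\|\le\frac12$, $\mathrm{tr}[\rho X]=0$ and $\mathrm{tr}[\sigma X]=\Omega>0$. Put*

$$
a=\mathrm{tr}[\rho X^\dagger X],\qquad g_+=\mathrm{tr}[\sigma X^\dagger X],\qquad g_-=\mathrm{tr}[\sigma XX^\dagger].
$$

*There is a unitary on the system and a qubit with the following properties. Let the qubit start in $|0\rangle$ and meet $n$ copies in turn, and let $b_n$ be the probability of then finding it in $|1\rangle$.*

*(i) On copies of $\rho$, $b_n\le2na$, and the mean number of copies failing the test onto $\psi$ is at most $8na$.*

*(ii) On copies of $\sigma$, $b_1\ge g_+$ and $\sqrt{b_n}\ge\sin(n\Omega)-5n\max(g_+,g_-)$.*

*Proof.* Write the singular value decomposition as $X=\sum_k\sin\theta_k\cos\theta_k|u_k\rangle\langle v_k|$ with $0\le\theta_k\le\pi/4$. Define

$$
S=\sum_k\sin\theta_k|u_k\rangle\langle v_k|,\quad C=\sqrt{1-S^\dagger S},\quad C'=\sqrt{1-SS^\dagger},\quad U=\begin{pmatrix}C&-S^\dagger\\S&C'\end{pmatrix}.
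$$

Then $U$ is unitary, $C'S=X$, $X^\dagger X\le S^\dagger S\le2X^\dagger X$ and $SS^\dagger\le2XX^\dagger$. Moreover,

$$
U^\dagger|1\rangle\langle1|U=\begin{pmatrix}S^\dagger S&X^\dagger\\X&1-SS^\dagger\end{pmatrix},\qquad
(U-1)^\dagger(U-1)\le2\begin{pmatrix}S^\dagger S&0\\0&SS^\dagger\end{pmatrix}.
$$

(i) Let $a_+=\mathrm{tr}[\rho S^\dagger S]\le2a$ and $a_-=\mathrm{tr}[\rho SS^\dagger]$. Since $\mathrm{tr}[\rho X]=0$, the first identity gives

$$
b_{k+1}=b_k+(1-b_k)a_+-b_ka_-.
$$

Hence $b_n\le na_+$ and $\sum_{k<n}b_ka_-\le na_+$. The failure probability of copy $k+1$ is at most the mean of $(U-1)^\dagger(U-1)$, and so at most $2(a_++b_ka_-)$. These probabilities sum to at most $4na_+$.

(ii) We have $b_1=\mathrm{tr}[\sigma S^\dagger S]\ge g_+$. Projecting every output pair onto $\phi$ gives $\sqrt{b_n}\ge|\langle1|\bar U^n|0\rangle|$, where $\bar U=\langle\phi|U|\phi\rangle$ is a $2\times2$ contraction.

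Let $g=\max(g_+,g_-)$ and $J=|1\rangle\langle0|-|0\rangle\langle1|$. The diagonal entries of $\bar U$ are within $2g$ of $1$. By Cauchy–Schwarz, $\Omega^2\le g$ and

$$
|\mathrm{tr}[\sigma S]-\Omega|=|\mathrm{tr}[\sigma(1-C')S]|\le2g.
$$

Therefore $\|\bar U-e^{\Omega J}\|\le5g$ and $\|\bar U^n-e^{n\Omega J}\|\le5ng$. ∎

For single copies we use multiples of

$$
X_1=\frac{\sigma\rho^{-1}-1}{\chi^2},\qquad\mathrm{tr}[\rho X_1]=0,\quad\mathrm{tr}[\sigma X_1]=1,\quad\mathrm{tr}[\rho X_1^\dagger X_1]=\chi^{-2}. \tag{4}
$$

A click of the pointer is only a warning. It is checked by the following test, constructed in SM A.

**Lemma 5 (Confirmation).** *For every $0<\delta<1$ there is a constant $c_\delta$ such that the following holds for all $\gamma\ge1$. There is a test that needs no buffer and lasts at most $n_c=(1+\delta)\log\gamma/D+c_\delta$ steps. It accepts a stream of $\sigma$ with probability at least $1-\delta$. It accepts a stream of $\rho$ with probability at most $1/\gamma$, and it loses at most $\delta$ copies of that stream on average.*

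Both of our monitors work in rounds. A round starts with a fresh pointer, and a click is followed by the confirmation test. Acceptance raises the alarm. Otherwise a new round starts.

Under $P_\infty$ the rounds are i.i.d. and each ends in an alarm with probability at most $1/\gamma$, so $\bar T_{\rm FA}\ge\gamma$. By Wald's identity, the loss condition holds if the mean loss caused by a round is at most $\epsilon$ times its mean length. The mean time to an alarm on copies of $\sigma$ will be bounded uniformly in the initial memory state. Since $\sigma\le\kappa^2\rho$, this also gives $\bar T_{\rm FA}<\infty$.

**Upper bound in Theorem 2.** We first find an operator $X$ for the states $\rho^{\otimes l},\sigma^{\otimes l}$ that meets the hypotheses of Lemma 4 and satisfies

$$
a\le\epsilon/11,\qquad g_-\le\Omega/20,\qquad\Omega\ge(l+1)^{-c'}/\Gamma_l(\epsilon). \tag{5}
$$

Let $P$ and $Q$ project onto eigenspaces of $\sigma^{\otimes l}$ and $\rho^{\otimes l}$, respectively. Put

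$$
\mathsf q=\mathrm{tr}[\sigma^{\otimes l}PQ],\qquad\mathsf p=\mathrm{tr}[\rho^{\otimes l}PQ],\qquad x=\min\{1,\sqrt{\epsilon/\mathsf p}\}.
$$

The method of types (SM B) gives a choice of $P$ and $Q$ with

$$
x\,\mathsf q\ge(l+1)^{-c''}/\Gamma_l(\epsilon). \tag{6}
$$

If $\mathsf q\ge2\mathsf p$, take $X=x(PQ-\mathsf p)/40$. Since $\mathrm{tr}[\rho^{\otimes l}QPQ]=\mathsf p$ and $\mathrm{tr}[\sigma^{\otimes l}PQP]=\mathsf q$, we get

$$
a\le\frac{x^2\mathsf p}{1600},\qquad g_-\le\frac{x^2\mathsf q}{1600},\qquad\Omega\ge\frac{x\mathsf q}{80},
$$

and (5) follows. If $\mathsf q<2\mathsf p$, then $x\mathsf q\le2\sqrt\epsilon$. In that case $X=c_1\sqrt\epsilon\,X_1\otimes1^{\otimes(l-1)}$ satisfies (5) for a small constant $c_1$.

If $g_+\ge\Omega/20$, set $n=1$. Otherwise set $n=\lfloor1/\Omega\rfloor$. Then $\frac12\le n\Omega\le1$, and Lemma 4(ii) gives $b_n\ge(\sin\frac12-\frac14)^2>\frac1{20}$. In both cases $n\le1/\Omega$, and $b_n\ge n\Omega/20$ after the change.

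In each round the qubit meets $n$ consecutive blocks, each while it fills the buffer, and is then measured. The outcome $0$ ends the round. The outcome $1$ is a click, which we confirm with $\delta=\frac12$.

Before the change, the mean loss of a round is at most

$$
8nal+2na\left(\tfrac12+l\right)\le11nal\le\epsilon nl,
$$

where the term $l$ in the bracket accounts for the buffer at an alarm. A round lasts at least $nl$ steps, so (1) holds.

After the change, the round in progress ends within $nl+n_c$ steps. Each later round has mean length at most $nl+b_nn_c$ and ends in an alarm with probability at least $b_n/2$. Hence $\bar\tau\le41\,l/\Omega+3n_c$, which proves the upper bound. ∎

**Upper bound in Theorem 1.** To reach the exact constant we use a wave packet that rests before the change and drifts into an absorber afterwards.

Fix a small $\delta>0$. By SM C, there is a space $\mathcal K=\mathrm{span}\{e^{-x},\dots,e^{-kx}\}\subset L^2(0,\infty)$ containing a real unit vector $f$ with

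$$
f(0)=0,\qquad\|f'\|\int_0^\infty xf^2\,dx<C_{\rm Ai}+\delta.
$$

This is the pointer space. Put $|0\rangle=f$, $|1\rangle=f'/\|f'\|$ and $G_0=\|f'\|^{-1}d/dx$. Integration by parts gives

$$
\langle0|1\rangle=0,\qquad G_0+G_0^\dagger\le0,\qquad G_0|0\rangle=|1\rangle=-G_0^\dagger|0\rangle.
$$

The eigenvalues of $G_0$ are negative. Since $e^{tG_0}$ is a left shift, $\int_0^\infty\|e^{tG_0}f\|^2dt=\|f'\|\int xf^2dx$.

Let $J=|1\rangle\langle0|-|0\rangle\langle1|$, $\Pi=1-|0\rangle\langle0|$ and $G=G_0-J-\omega\Pi$ with $\omega>0$. Then $G|0\rangle=G^\dagger|0\rangle=0$ and $G+G^\dagger\le-2\omega\Pi$. We fix $\omega$ so small that the eigenvalues of $J+G$ have negative real part and

$$
\int_0^\infty\|e^{t(J+G)}|0\rangle\|^2dt<C_{\rm Ai}+\delta. \tag{7}
$$

Each round starts from $|0\rangle$. Until a click occurs, the monitor applies

$$
U=\exp\big[\eta\,(X_1\otimes|1\rangle\langle0|-X_1^\dagger\otimes|0\rangle\langle1|)\big],\qquad\eta^2=\frac{\epsilon\chi^2}{1+2\delta},
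$$

and releases the copy. It then measures the pointer, with Kraus operator $e^{\eta G}$ for "no click". Below, $O(\cdot)$ refers to $\eta\to0$ at fixed $\delta$.

*Before the change.* By (4), a step without a click maps a pointer state $\mu$ to $e^{\eta G}\mu e^{\eta G^\dagger}+O(\eta^2)$. Let $\mu_t$ be the normalized state after $t$ such steps, and let $z_t=\mathrm{tr}[\Pi\mu_t]/\langle0|\mu_t|0\rangle$. As long as $z_t\le1$,

$$
z_{t+1}\le(1-\omega\eta)z_t+O(\eta^2).
$$

Since $z_0=0$, we get $z_t=O(\eta)$ uniformly in $t$.

It follows that the click probability of a step is at most $c_2\eta^2$, for a constant $c_2$. The probability that the released copy fails is at most the mean of $(U-1)^\dagger(U-1)$, which by (4) is at most $\eta^2/\chi^2+O(\eta^3)$. Use Lemma 5 with a parameter $\delta'\le\min\{\delta,\delta/(c_2\chi^2)\}$. The mean loss of a round is then at most $(1+\delta+O(\eta))\eta^2/\chi^2\le\epsilon$ times its mean length, so (1) holds.

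*After the change.* A step without a click is now the map $1+\eta\mathcal L+O(\eta^2)$, where $\mathcal L\mu=(J+G)\mu+\mu(J+G)^\dagger$. Its spectral radius is less than one for small $\eta$. Summing the geometric series, the mean time to a click from $\mu$ is

$$
-\frac1\eta\,\mathrm{tr}\big[(\mathcal L+O(\eta))^{-1}\mu\big]=\frac1\eta\Big(\int_0^\infty\mathrm{tr}[e^{t\mathcal L}\mu]\,dt+O(\eta)\Big). \tag{8}
$$

By (7), this is at most $(C_{\rm Ai}+2\delta)/\eta$ for all the states $\mu_t$, once $\eta$ is small.

Suppose first that $\log\gamma\le1/(\delta\sqrt\epsilon)$, so that $n_c=O(1/\eta)$. Condition on $T>\nu$ and on the starting time of the current round. The monitor can be in the confirmation stage only if it clicked during the last $n_c$ steps. The odds of this are at most $(1-c_2\eta^2)^{-n_c}-1=O(\eta)$. Otherwise the pointer is in one of the states $\mu_t$. Every confirmation begun after the change succeeds with probability at least $1-\delta$, so

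$$
\bar\tau\le\frac1{1-\delta}\Big(\frac{C_{\rm Ai}+2\delta}\eta+n_c\Big)+O(\eta)\,n_c .
$$

If $\log\gamma>1/(\delta\sqrt\epsilon)$, we use the monitor for the smaller loss $(\delta\log\gamma)^{-2}$. Its term in $1/\eta$ is at most $\delta\log\gamma$ times a constant independent of $\delta$. Letting $\epsilon\to0$ and then $\delta\to0$ completes the proof. ∎

## Optimality

Fix a monitor satisfying (1) with $\bar\tau<\infty$, and abbreviate $\bar T=\bar T_{\rm FA}$. Define

$$
u_\nu=P_\infty(T>\nu),\qquad e_k=P_\infty(k\le T\text{ and copy }k\text{ is not intact}).
$$

Then $\sum_{\nu\ge0}u_\nu=\bar T$ and $\sum_ke_k\le\epsilon\bar T$. As in [22], we average over the change point:

$$
w(j)=\frac1{\bar T}\sum_{\nu\ge0}P_\nu(T=\nu+j),\qquad j\ge1 .
$$

This is a probability distribution with mean at most $\bar\tau$.

We include all classical records and Stinespring environments in the memory. The branch of each step in which the monitor continues is then a linear contraction, which does not act on the references or on systems already released.

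For fixed $\nu$, we count copies and steps from $\nu$ and call these contractions $V_1,V_2,\dots$. Let $v$ be the joint vector of all systems after the first $\nu$ steps, so that $\|v\|^2=u_\nu$.

**Lower bound in Theorem 1.** We show that $\sqrt w$ varies slowly, by a refinement of the hybrid argument [23].

Fix an integer $K\ge1$. Put $m_0=v$ and, for $1\le j\le K$,

$$
m_j=\langle\psi|V_j|\psi\rangle\,m_{j-1},\qquad h_j=V_j(m_{j-1}\otimes\psi)-m_j\otimes\psi .
$$

Then $\|h_j\|^2\le e_{\nu+j}$, and the partial inner product $\langle\psi|h_j\rangle$ vanishes.

The operator $O=(\rho^{-1/2}\sigma^{1/2})^{\mathsf T}$ on the reference has norm $\kappa$ and maps $\psi$ to $\phi$. It commutes with $V_j$, so

$$
V_j(m_{j-1}\otimes\phi)-m_j\otimes\phi=Oh_j .
$$

Also $O^\dagger\phi=|\sigma\rho^{-1/2}\rangle$ is at distance $\chi$ from $\psi$. The component of $Oh_j$ along $\phi$ equals $\langle O^\dagger\phi-\psi|h_j\rangle$, and so has norm at most $\chi\|h_j\|$. The component orthogonal to $\phi$ has norm at most $\kappa\|h_j\|$.

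Now telescope:

$$
V_K\cdots V_1(v\otimes\phi^{\otimes K})-m_K\otimes\phi^{\otimes K}=\sum_{j=1}^KV_K\cdots V_{j+1}\big(\phi^{\otimes(j-1)}\otimes Oh_j\otimes\phi^{\otimes(K-j)}\big).
$$

The contributions of the components orthogonal to $\phi$ are mutually orthogonal, because in the $j$-th one the first output pair orthogonal to $\phi$ is pair $j$. The sum therefore has norm at most

$$
(\chi\sqrt K+\kappa)\Big(\sum_{j=1}^Ke_{\nu+j}\Big)^{1/2}.
$$

The same estimate holds for $\psi$ in place of $\phi$, with prefactor $1$.

The vectors $m_K\otimes\phi^{\otimes K}$ and $m_K\otimes\psi^{\otimes K}$ leave the memory in the same state. The square roots of the outcome probabilities of any later measurement form a vector in $\ell^2$ that depends $1$-Lipschitzly on the state vector. Continuing with copies of $\sigma$ therefore gives

$$
\sum_{t>\nu+K}\Big(\sqrt{P_\nu(T=t)}-\sqrt{P_{\nu+K}(T=t)}\Big)^2\le(\chi\sqrt K+\kappa+1)^2\sum_{j=1}^Ke_{\nu+j}. \tag{9}
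$$

Put $t=\nu+K+j$, sum over $\nu$, divide by $\bar T$, and apply the reverse triangle inequality in $\nu$. The first term produces $\sqrt{w(j+K)}$. The second produces $\sqrt{w(j)}$ with the change points below $K$ omitted. The omitted terms have total mass at most $K/\bar T\le K\epsilon$. Thus

$$
\sum_{j\ge1}\Big(\sqrt{w(j+K)}-\sqrt{w(j)}\Big)^2\le\Delta^2,\qquad\Delta=(\chi\sqrt K+\kappa+2)\sqrt{K\epsilon}. \tag{10}
$$

Define $y_k\geq0$ by $y_k^2=\sum_{kK<j\le(k+1)K}w(j)$. Then $\sum_k(y_{k+1}-y_k)^2\le\Delta^2$ and $\bar\tau\ge K\sum_kky_k^2$. The next lemma is proved in SM C.

**Lemma 6.** *Let $y_k\ge0$ satisfy $\sum_{k\ge0}y_k^2=1$ and $\sum_k(y_{k+1}-y_k)^2\le\Delta^2$. Suppose that $\Delta\to0$, $y_0^2=o(\Delta)$ and $\sum_{k<k_0}y_k^2=o(1)$, where $k_0\geq0$ may vary. Then*

$$
\sum_kky_k^2\ge(1-o(1))(k_0+C_{\rm Ai}/\Delta).
$$

To check its hypotheses, write $P_\nu(\nu<T\le\nu+n)=\mathrm{tr}[\sigma^{\otimes n}M_\nu]$, where $0\le M_\nu\le u_\nu$ is the effect that the monitor implements on these $n$ copies. Then $M=\sum_\nu M_\nu/\bar T$ is a test with

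$$
\mathrm{tr}[\sigma^{\otimes n}M]=\sum_{j\le n}w(j),\qquad\mathrm{tr}[\rho^{\otimes n}M]\le n/\bar T .
$$

Taking $n=K$ gives $y_0^2\le\kappa^{2K}K\epsilon=o(\Delta)$.

Next we follow [6] in using the strong converse [24]. It states that, for fixed $D'>D$, the bound $\mathrm{tr}[\rho^{\otimes n}M]\le e^{-nD'}$ forces $\mathrm{tr}[\sigma^{\otimes n}M]\to0$, uniformly over tests. Take $n=Kk_0$ with $k_0=\lfloor(1-\delta)\log\bar T/(KD)\rfloor$. Since $\bar T\ge1/\epsilon\to\infty$, we obtain $\sum_{k<k_0}y_k^2=o(1)$.

Lemma 6 now gives, uniformly over monitors,

$$
\bar\tau\ge(1-o(1))\left[\frac{(1-\delta)\log\gamma}D+\frac{C_{\rm Ai}}{\big(\chi+(\kappa+2)/\sqrt K\big)\sqrt\epsilon}\right].
$$

Letting $\delta\to0$ and $K\to\infty$ completes the proof of Theorem 1. ∎

**Lower bound in Theorem 2.** Two new difficulties arise. The buffer slides, so the monitor need not respect any division into blocks. Also, constants such as $\kappa$ grow exponentially with $l$. We deal with the first by comparing successive ways of emptying the buffer. We deal with the second by replacing $\sigma^{\otimes n}$ with a non-Hermitian truncation.

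*Step 1: emptying the buffer.* Fix $\nu$ and $n\geq1$. For $0\le k\le n$, define an operator $Y_k$ on $A_1\cdots A_k$ as follows. Start from $v$, append these $k$ systems and then $l-1$ fresh pairs $\psi$, and apply $V_{k+l-1}\cdots V_1$. This releases $B_1,\dots,B_k$, which we identify with $A_1,\dots,A_k$. Put

$$
m_k=\langle\psi^{\otimes k}|Y_k|\psi^{\otimes k}\rangle,\qquad\Phi_k=\langle m_k|Y_k .
$$

Here $m_k$ is a vector on all the remaining systems. The operator $\Phi_k$ acts on $A_1\cdots A_k$, and we extend it by the identity to $n$ copies. By construction,

$$
\Phi_0=u_{\nu+l-1}\,1,\qquad\|\Phi_n\phi^{\otimes n}\|^2\le u_\nu\,P_\nu(T>\nu+n). \tag{11}
$$

For $k\ge1$ let $W=\{j\ge1:k-l<j\le k\}$. Let $\psi_W$ be the product of the pairs $\psi$ in this window, and let $\bar e_{\nu,k}=\sum_{j\in W}e_{\nu+j}$. We claim that

$$
\big\|\langle\psi_W|(\Phi_k-\Phi_{k-1})\big\|\le2\sqrt{u_\nu\,\bar e_{\nu,k}}. \tag{12}
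$$

The norm is that of an operator from $A_1\cdots A_nR_W$ to the copies outside $W$.

Both $Y_k$ and $Y_{k-1}$ begin with $F=V_{k-1}\cdots V_1(v\otimes\cdot)$. This operator has norm at most $\sqrt{u_\nu}$ and releases the copies that precede $W$. Define two contractions that continue from there:

- $C_1$ feeds in $A_k$ and then $l-1$ fresh copies, and projects $B_WR_W$ onto $\psi_W$.
- $C_0$ feeds in $l-1$ fresh copies, passes $A_k$ untouched to $B_k$, and makes the same projection.

Then $\langle\psi_W|\Phi_k=\langle m_k|C_1F$ and $\langle\psi_W|\Phi_{k-1}=\langle m_{k-1}|C_0F$.

Let $y$ be the vector obtained by applying $F$ to $\psi^{\otimes(k-1)}$, projecting the pairs $1,\dots,k-l$ (if any) onto $\psi$, and appending $\psi$ as pair $k$. Then $C_1y=m_k$ and $C_0y=m_{k-1}$.

These vectors have a probabilistic meaning under $P_\infty$. The number $\|y\|^2$ is the probability that the monitor reaches step $k$ with copies $1,\dots,k-l$ intact. The number $\|m_k\|^2\le\|m_{k-1}\|^2$ is the probability that the copies in $W$ are intact as well. By the union bound, $\|y\|^2-\|C_iy\|^2\le\bar e_{\nu,k}$ for $i=0,1$.

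Every contraction $C$ satisfies $\|C^\dagger Cy-y\|^2\le\|y\|^2-\|Cy\|^2$. Hence

$$
\|C_1^\dagger m_k-C_0^\dagger m_{k-1}\|\le2\sqrt{\bar e_{\nu,k}},
$$

which proves (12).

*Step 2: truncation.* Take spectral decompositions $\sigma=\sum_is_iP_i$ and $\rho=\sum_jr_jQ_j$. The Nussbaum–Szkoła distribution [25] and its log-likelihood ratio are

$$
q(i,j)=s_i\,\mathrm{tr}[P_iQ_j],\qquad Z(i,j)=\log(s_i/r_j).
$$

We work on the support $\mathcal X$ of $q$, which has at most $d^2$ letters. Then

$$
\mathbb E_q\,e^{(\alpha-1)Z}=e^{(\alpha-1)D_\alpha}. \tag{13}
$$

To a set $\mathcal S\subseteq\mathcal X^n$ associate the operator

$$
\Sigma_{\mathcal S}=\sum_{(i_t,j_t)_t\in\mathcal S}\ \bigotimes_{t=1}^ns_{i_t}P_{i_t}Q_{j_t},\qquad\mathrm{tr}\,\Sigma_{\mathcal S}=q^{\otimes n}(\mathcal S).
$$

The operators $P_iQ_j$ are orthogonal in the Hilbert–Schmidt inner product. This gives two factorizations,

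$$
\Sigma_{\mathcal S}=(\sigma^{\otimes n})^{1/2}\xi^\dagger=\zeta\,(\rho^{\otimes n})^{1/2},\qquad\|\xi\|_2\le1,\qquad\|\zeta\|_2^2=\mathbb E_q\big[e^{\sum_tZ_t}\,1_{\mathcal S}\big]. \tag{14}
$$

In particular, $\|\Sigma_{\mathcal S}\|_1\le1$. We will use the second factorization inside the window and the first outside it.

Fix $1<\alpha\le2$ and define $h$ by $e^{(\alpha-1)h}=2n$. Let $\mathcal S$ consist of the strings for which

$$
\sum_{t\in I}(Z_t-D_\alpha)\le h\quad\text{for every interval }I .
$$

In other words, a CUSUM statistic with increments $Z_t-D_\alpha$ never exceeds $h$. By (13) and the maximal inequality for nonnegative martingales, applied at each of the $n$ starting points, $q^{\otimes n}(\mathcal S)\ge\frac12$.

Consider the window $W$. Let $\mathcal S_W$ be the set of strings on $W$ that satisfy the conditions for intervals inside $W$. All other conditions depend on the letters in $W$ only through three numbers: the largest prefix sum, the largest suffix sum and the total sum of $Z_t-D_\alpha$. Each takes at most $(l+1)^{d^2}$ values.

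Consequently $\mathcal S$ is a disjoint union of at most $L=(l+1)^{3d^2}$ products $\mathcal S_b\times\mathcal S'_b$. The sets $\mathcal S_b$ partition $\mathcal S_W$, and $\mathcal S'_b$ is a set of strings outside $W$. Let $\zeta_b$ be the factor in (14) for $\mathcal S_b$. Then

$$
\mathrm{tr}[(\Phi_k-\Phi_{k-1})\Sigma_{\mathcal S}]=\sum_b\mathrm{tr}\big[\langle\psi_W|\Phi_k-\Phi_{k-1}|\zeta_b\rangle\,\Sigma_{\mathcal S'_b}\big].
$$

On $\mathcal S_W$ we have $\sum_{t\in W}Z_t\le h+|W|D_\alpha$. Using $\alpha\le2$ and (13),

$$
\sum_b\|\zeta_b\|_2^2\le e^{(2-\alpha)(h+|W|D_\alpha)}\,e^{(\alpha-1)|W|D_\alpha}\le e^{(2-\alpha)h+lD_\alpha}=:\Lambda .
$$

Together with (12) and Cauchy–Schwarz, this gives

$$
\big|\mathrm{tr}[(\Phi_k-\Phi_{k-1})\Sigma_{\mathcal S}]\big|\le2\sqrt{L\Lambda\,u_\nu\,\bar e_{\nu,k}}. \tag{15}
$$

*Step 3: summation.* By (14), $|\mathrm{tr}[\Phi_n\Sigma_{\mathcal S}]|\le\|\Phi_n\phi^{\otimes n}\|$. Summing (15) over $k$ and using (11),

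$$
\sqrt{u_\nu P_\nu(T>\nu+n)}\ge\frac12u_{\nu+l-1}-2\sqrt{L\Lambda}\sum_{k=1}^n\sqrt{u_\nu\bar e_{\nu,k}} .
$$

We have $\sum_\nu\bar e_{\nu,k}\le l\epsilon\bar T$ and

$$
\sum_\nu u_{\nu+l-1}=\bar T-\mathbb E_\infty\min(T,l-1)\ge(1-\epsilon)\bar T\ge\bar T/2.
$$

Summing over $\nu$ and applying Cauchy–Schwarz therefore gives

$$
\Big(\sum_{j>n}w(j)\Big)^{1/2}\ge\frac14-2n\sqrt{L\Lambda l\epsilon}=\frac14-\Big[Ll\,(2n)^{\frac\alpha{\alpha-1}}\,\epsilon\,e^{lD_\alpha}\Big]^{1/2}.
$$

Let $n$ be the largest integer with $2n\le(64Ll\,\epsilon\,e^{lD_\alpha})^{-(\alpha-1)/\alpha}$. If $n\ge1$, the right side is at least $\frac18$, so $\bar\tau\ge(n+1)/64$. This last bound is trivial if $n=0$. Using $(\alpha-1)/\alpha\le\frac12$ and optimizing over $\alpha$, we conclude that

$$
\bar\tau\ge\frac{\Gamma_l(\epsilon)}{1024\,\sqrt l\,(l+1)^{3d^2/2}} .
$$

This completes the proof of Theorem 2. ∎

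## Change point with channels

In the channel problem of [6], each step offers one use of a channel that changes at time $\nu$. Arbitrary adaptive strategies are allowed, and there is no loss constraint. For two distinct unitary channels the divergences in the bounds of [6] are infinite, so those bounds do not determine the delay. Our methods do, in the limit of a small change. A known pre-change unitary can be undone, so we take it to be the identity.

**Theorem 7.** *Let the identity channel change to the unitary $e^{-i\theta H}$, where $H$ has extreme eigenvalues $\pm1$. Let $\theta\downarrow0$ and $\gamma\theta^2\to\infty$. The least delay $\bar\tau$ compatible with $\bar T_{\rm FA}\ge\gamma$ is $(1+o(1))\,C_{\rm Ai}/\theta$, and it is attained with no false alarms at all.*

*Proof.* Use the pointer from the proof of Theorem 1 with $\eta=\theta$, and let a click be the alarm. Replace the coupling $U$ by the following operations. Controlled on the eigenvalue of $iJ$, which is $0$ or $\pm1$, unitarily prepare a probe in which the mean of $H$ equals that eigenvalue. Send the probe through the channel, undo the preparation, and discard the probe.

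Before the change this does nothing, so the pointer stays in $|0\rangle$ and never clicks. After the change it maps $\mu$ to $\mu+\theta[J,\mu]+O(\theta^2)$. Equations (7) and (8) give the upper bound.

For the lower bound we may assume $\bar T<\infty$. Otherwise, add an independent alarm of very small rate, which does not increase $\bar\tau$. Since $\|e^{-i\theta H}-1\|\le\theta$,

$$
\sum_{t>\nu}\Big(\sqrt{P_\nu(T=t)}-\sqrt{P_{\nu+1}(T=t)}\Big)^2\le\theta^2u_\nu .
$$

After summing over $\nu$, the terms with $t>\nu+1$ give (10) with $K=1$ and $\Delta=\theta+\bar T^{-1/2}$. The terms with $t=\nu+1$ give $w(1)\le\Delta^2$. Lemma 6 with $k_0=0$ finishes the proof. ∎

## Conclusions

A quantum source can be monitored while almost all of its output is delivered. Without a buffer, the additional delay is $1.376\ldots/\sqrt{\epsilon\chi^2}$ to leading order. With a buffer, the delay exponent is the Legendre transform of the Petz divergences of orders between $1$ and $2$. For non-commuting states, blockwise measurements miss this exponent whenever it is positive.

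Theorem 2 leaves a polynomial factor undetermined, and we do not know the exact constant for a fixed $l\ge2$. It would also be useful to allow an unknown post-change state and noise in the pointer.

## References

1. E. S. Page, Biometrika **41**, 100 (1954).
2. G. Lorden, Ann. Math. Stat. **42**, 1897 (1971).
3. M. Pollak, Ann. Stat. **13**, 206 (1985).
4. D. Akimoto and M. Hayashi, Phys. Rev. A **83**, 052328 (2011).
5. G. Sentís, E. Bagan, J. Calsamiglia, G. Chiribella and R. Muñoz-Tapia, Phys. Rev. Lett. **117**, 150502 (2016).
6. M. Fanizza, C. Hirche and J. Calsamiglia, *Ultimate limits for quickest quantum change-point detection*, Phys. Rev. Lett. **131**, 020602 (2023).
7. A. Grootveld, H. Yang, N. Sriranga, B. Chen, V. Gandikota and J. Pollack, *Asymptotically optimal quantum universal quickest change detection*, arXiv:2602.02950.
8. *To probe or to serve: Online monitoring-service control in quantum networks*, arXiv:2612.13883.
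9. T. Banerjee and V. V. Veeravalli, IEEE Trans. Inf. Theory **59**, 6917 (2013).
10. S. Aaronson and G. N. Rothblum, *Gentle measurement of quantum states and differential privacy*, arXiv:1904.08747.
11. C. Butucea, J. Johannes and H. Stein, *Sample-optimal learning of quantum states using gentle measurements*, arXiv:2505.24587.
12. P. Kwiat, H. Weinfurter, T. Herzog, A. Zeilinger and M. A. Kasevich, Phys. Rev. Lett. **74**, 4763 (1995).
13. D. Nagaj, O. Sattath, A. Brodutch and D. Unruh, Quantum Inf. Comput. **16**, 1048 (2016).
14. C. Y.-Y. Lin and H.-H. Lin, Theory Comput. **12**(18), 1 (2016).
15. D. Petz, Rep. Math. Phys. **23**, 57 (1986).
16. M. Mosonyi and F. Hiai, *On the quantum Rényi relative entropies and related capacity formulas*, arXiv:0912.1286.
17. M. Mosonyi and T. Ogawa, Commun. Math. Phys. **334**, 1617 (2015).
18. K. Li and Y. Yao, *Operational interpretation of the sandwiched Rényi divergence of order 1/2 to 1 as strong converse exponents*, arXiv:2209.00554.
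19. J. Kiukas, A. Ruschhaupt, P. O. Schmidt and R. F. Werner, *Exact energy-time uncertainty relation for arrival time by absorption*, arXiv:1109.5087.
20. I. Csiszár, IEEE Trans. Inf. Theory **41**, 26 (1995).
21. F. Hiai, Linear Multilinear Algebra **36**, 239 (1994).
22. M. Pollak and A. G. Tartakovsky, Stat. Sinica **19**, 1729 (2009).
23. C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani, SIAM J. Comput. **26**, 1510 (1997).
24. T. Ogawa and H. Nagaoka, IEEE Trans. Inf. Theory **46**, 2428 (2000).
25. M. Nussbaum and A. Szkoła, Ann. Stat. **37**, 1040 (2009).
26. F. Hiai and D. Petz, Commun. Math. Phys. **143**, 99 (1991).

---

# SUPPLEMENTAL MATERIAL

## A. Proof of Lemma 5

The test is a gentle gate followed by a destructive sequential test. We describe the second stage first.

The measured relative entropy of $k$ copies, divided by $k$, tends to $D$ [26]. We can therefore fix $k$ and a measurement on $k$ copies whose outcome distributions have relative entropy larger than $kD/(1+\delta)$. As in [6], repeat this measurement on successive blocks and add up the log-likelihood ratios. The copies are stored in memory until measured, and dummy systems are released in their place.

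After each block, accept if the sum is at least $\log\gamma$. Reject if it is at most $-\log(3/\delta)$, or if $m_0+\lceil(1+\delta)\log\gamma/(kD)\rceil$ blocks have been used without acceptance.

By the maximal inequality, this stage accepts $\rho$ with probability at most $1/\gamma$. For the same reason, it reaches the lower threshold on $\sigma$ with probability at most $\delta/3$. By the weak law of large numbers, a large constant $m_0$ makes the probability of running out of blocks on $\sigma$ at most $\delta/3$, for all $\gamma$. On $\rho$ the sum has negative drift, possibly $-\infty$. The mean number of copies consumed is therefore at most a constant $c_3$ independent of $\gamma$.

For the gate, apply Lemma 4 to $n$ single copies with $X=\frac\pi{2n}X_1$, and enter the second stage only if the qubit is found in $|1\rangle$. On $\sigma$ this has probability $1-O(1/n)$. On $\rho$ it has probability $O(1/n)$, and the gate spoils $O(1/n)$ copies on average. The total mean loss on $\rho$ is $(1+c_3)\,O(1/n)$. A large $n$, depending on $\delta$ but not on $\gamma$, gives all the claims. ∎

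## B. Proof of Eqs. (6) and (3)

We use the distribution $q$ and the ratio $Z$ defined above (13). For a distribution $t$ on $\mathcal X$ and $0\le\beta\le\frac12$, let

$$
\mathcal F(t,\beta)=(1-\beta)\,lD(t\|q)-\beta\,l\,\mathbb E_tZ+\beta\log(1/\epsilon).
$$

Put $\alpha=1/(1-\beta)\in[1,2]$, so that $\beta=(\alpha-1)/\alpha$. The Gibbs variational principle and (13) give

$$
\beta D_\alpha=\max_t\big[\beta\,\mathbb E_tZ-(1-\beta)D(t\|q)\big]. \tag{S1}
$$

Since $\mathcal F$ is convex in $t$ and affine in $\beta$, the minimax theorem yields

$$
\min_t\max_\beta\mathcal F(t,\beta)=\log\Gamma_l(\epsilon).
$$

Round a minimizer to a type $t$ with denominator $l$, moving each entry by at most $1/l$. This changes $\mathcal F$ by $O(\log(l+1))$, uniformly in $\beta$ and $\epsilon$.

All strings of type $t$ correspond to the same eigenvalue of $\sigma^{\otimes l}$ and the same eigenvalue of $\rho^{\otimes l}$. Let $P$ and $Q$ project onto these eigenspaces. Then $\mathsf q$ is at least the probability of the type class, so

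$$
\mathsf q\ge(l+1)^{-d^2}e^{-lD(t\|q)},\qquad\mathsf q/\mathsf p=e^{l\,\mathbb E_tZ}.
$$

It follows that

$$
x\mathsf q=\min\Big\{\mathsf q,\sqrt{\epsilon\,\mathsf q\cdot\mathsf q/\mathsf p}\Big\}\ge(l+1)^{-d^2}\exp\big[-\max\{\mathcal F(t,0),\mathcal F(t,\tfrac12)\}\big],
$$

which proves (6).

By (S1), the function $\beta\mapsto\beta D_\alpha$ is convex and continuous on $[0,\frac12]$. Its Legendre transform is the right side of (2), which vanishes for $\lambda\le0$. Legendre duality gives (3). ∎

## C. The Airy bound and the proof of Lemma 6

The operator $-d^2/dx^2+x$ on the half-line, with a Dirichlet condition at $0$, has ground state $\mathrm{Ai}(x+a_1)$ and ground energy $|a_1|$. Optimizing over dilations gives the following sharp inequality [19]. For real $f\in H^1(0,\infty)$ with $f(0)=0$,

$$
\|f'\|\int_0^\infty xf^2\,dx\ge C_{\rm Ai}\,\|f\|^3, \tag{S2}
$$

with equality for the ground state.

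To obtain the finite-dimensional pointer, first approximate the ground state by $f_0\in C_c^\infty(0,\infty)$, in the norms that appear in (S2). The function $s\mapsto f_0(-\log s)$ is smooth on $[0,1]$ and vanishes near both ends. Approximate it in $C^1[0,1]$ by a polynomial $p$ with $p(0)=p(1)=0$. Then $f(x)=p(e^{-x})$ and its derivative differ from $f_0$ and $f_0'$ by an arbitrarily small multiple of $e^{-x}$. After normalization, $f$ has the properties used in the main text.

*Proof of Lemma 6.* We may assume that $\sum_kky_k^2$ is finite. By Cauchy–Schwarz,

$$
y_{k_0}^2\le y_0^2+2\Delta\Big(\sum_{k<k_0}y_k^2\Big)^{1/2}+\Delta^2=o(\Delta).
$$

Let $f$ be the piecewise linear function with $f(k\Delta)=y_{k_0+k}/\sqrt\Delta$ for $k\ge0$. Then

$$
f(0)=o(1),\qquad\|f'\|\le1,\qquad\|f\|=1-o(1),\qquad\int xf^2dx\le\Delta\Big(1+\sum_{k\ge0}k\,y_{k_0+k}^2\Big).
$$

Applying (S2) to $f-f(0)e^{-x}$ gives $\int xf^2dx\ge C_{\rm Ai}-o(1)$. Hence

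$$
\sum_kky_k^2\ge k_0\sum_{k\ge k_0}y_k^2+\sum_{k\ge0}k\,y_{k_0+k}^2\ge(1-o(1))\Big(k_0+\frac{C_{\rm Ai}}\Delta\Big).
$$

∎

## D. Proof of Theorem 3

Fix $\alpha>1$ and put $\beta=(\alpha-1)/\alpha$.

*One block.* Condition on the record so far. Refine the instrument so that each outcome $x$ has a single Kraus operator $K_x$ on the block, choosing the output arbitrarily for alarm outcomes. Write $K_x=c_x1+K'_x$ with $c_x=\mathrm{tr}[\rho^{\otimes l}K_x]$.

Let $\varepsilon$ be the conditional probability, under $P_\infty$, that some copy of this block is not intact. It is at least the alarm probability. It is also at least

$$
1-\sum_x|c_x|^2=4\,\mathrm{tr}[\rho^{\otimes l}M],\qquad\text{where}\quad M=\frac14\sum_xK_x'^\dagger K'_x\le1 .
$$

The sandwiched divergence of order $\alpha>1$ is additive and does not increase under measurements [17]. Applied to $\{M,1-M\}$, this gives $\mathrm{tr}[\sigma^{\otimes l}M]\le(\varepsilon e^{l\tilde D_\alpha})^\beta$.

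Let $p_x$ and $q_x$ be the outcome probabilities before and after the change. Their square roots differ from $|c_x|$ by at most $\|K'_x\psi^{\otimes l}\|$ and $\|K'_x\phi^{\otimes l}\|$, respectively. Hence

$$
\mathsf h:=1-\sum_x\sqrt{p_xq_x}\le4\,\mathrm{tr}[\rho^{\otimes l}M]+4\,\mathrm{tr}[\sigma^{\otimes l}M]\le5\big(\varepsilon e^{l\tilde D_\alpha}\big)^\beta .
$$

*Many blocks.* Draw $\nu$ from the nonnegative multiples of $l$ with probability $lu_\nu/\bar T$, and draw the record up to $\nu$ conditioned on $T>\nu$. Follow the next $n$ blocks, setting $\varepsilon=\mathsf h=0$ after an alarm. Let $\mathbb P$ be the resulting law without a change, and let $\mathbb Q$ be the law with a change at $\nu$.

For each of these blocks, (1) bounds the $\mathbb P$-mean of $\varepsilon$ by $l\epsilon$. Put $r=(l\epsilon e^{l\tilde D_\alpha})^\beta$. By Jensen's inequality, the alarm probability of the block is at most $r$, and the mean of $\mathsf h$ is at most $5r$.

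Let $\mathcal G$ be the event that no alarm occurs in the $n$ blocks and that their values of $\mathsf h$ sum to at most $\frac1{32}$. Markov's inequality gives $\mathbb P(\mathcal G)\ge1-161\,nr$.

Let $\mathbb Q'$ use the post-change probabilities as long as the running sum of $\mathsf h$, including the current block, is at most $\frac1{32}$. Afterwards let it use the pre-change probabilities. Then $\mathbb Q'(\mathcal G)=\mathbb Q(\mathcal G)$.

The affinity $\sum\sqrt{\mathbb P\,\mathbb Q'}$ is at least $1-\frac1{32}$. This follows by backward induction from $(1-\mathsf h)(1-(b-\mathsf h))\ge1-b$, where $b\ge\mathsf h$ is the remaining budget. The total variation distance between $\mathbb P$ and $\mathbb Q'$ is therefore at most $\frac14$.

For $n=\lfloor1/(322r)\rfloor$ we obtain $\mathbb Q(\mathcal G)\ge\frac14$. On $\mathcal G$ the delay is at least $(n+1)l$, so

$$
\bar\tau\ge\frac{(n+1)l}4\ge\frac l{1288\,r}\ge\frac1{1300}\big(\epsilon\,e^{l\tilde D_\alpha}\big)^{-\beta}.
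$$

∎
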